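\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Sharp Number of Measurements for the Restricted Isometry Property of Group Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Führ and Gilles studied measurements given by $m$ fixed elements of the orbit of a random vector, with independent subgaussian entries, under a unitary representation of a finite group on $\C^n$. At fixed distortion they obtained the restricted isometry property of order $s$ from $m\gtrsim sC\log^2(sC)\log^2n$ measurements, where $C$ depends on the representation and the sampling set. We determine how far this can be improved. Order $sC(\log n+\log s\log\log s)$ measurements always suffice. For every integer $C$, under divisibility conditions on the dimensions, we give examples that need this many at small distortion. The two bounds also match in their dependence on small distortions and failure probabilities.
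\end{abstract}

\section{Introduction}

A vector $x\in\C^n$ with at most $s$ nonzero entries is called $s$-sparse. Compressed sensing asks how many linear measurements $y=\Phi x$, with $\Phi\in\C^{m\times n}$, are needed to reconstruct all such vectors. The usual sufficient conditions involve the restricted isometry constant
\[
\delta_s=\sup\big\{\big|\|\Phi x\|_2^2-1\big| : \|x\|_2=1,\ x\text{ is $s$-sparse}\big\}.
\]
A normalized matrix with independent Gaussian entries has $\delta_s\le\delta$ with high probability once
\begin{equation}\label{eq:gauss}
m\gtrsim\delta^{-2}s\log(en/s),
\end{equation}
and for fixed small $\delta$ this order is optimal among all matrices \cite{FR}.

The known bounds for structured matrices contain further logarithms. For randomly sampled Fourier and Walsh matrices at fixed distortion, Burstein, Iosevich and Krause \cite{BIK} reduced the bound $s\log^2s\log n$ of Haviv and Regev \cite{HR} to $s\log s\log(en/s)$. This matches the lower bound for Walsh matrices in \cite{BLLMR}, in the range where that bound applies. For partial random circulant matrices with an arbitrary fixed set of rows, Krahmer, Mendelson and Rauhut \cite{KMR} proved the bound $s\log^2s\log^2n$. Better results are available if the rows are also chosen at random \cite{HPX,MRW}.

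Führ and Gilles \cite{FG} extended the result of \cite{KMR} to the following setting.

\begin{definition}\label{def}
Let $\pi$ be a unitary, possibly projective, representation of a finite group $G$ on $\C^n$, and let $\Omega\subset G$ have $m$ elements. Let $\xi\in\C^n$ have independent entries with mean $0$, variance $1$ and $\PP(|\xi_j|\ge t)\le2e^{-t^2/2L^2}$. The measurement matrix $\Phi$ has the rows $m^{-1/2}(\pi(\omega)\xi)^*$, $\omega\in\Omega$. We set
\[
C_{\Omega,\pi}=\max_{1\le j\le n}\ \max_{\|y\|_2=1}\ \sum_{\omega\in\Omega}|\langle\pi(\omega)y,e_j\rangle|^2 .
\]
\end{definition}

By \cite[Theorem 2]{FG}, one has $\delta_s\le\delta$ with probability at least $1-2\eta$ if
\begin{equation}\label{eq:FG}
m\ge c_L\,\delta^{-2}s\,C_{\Omega,\pi}\max\big\{\log^2(sC_{\Omega,\pi})\log^2n,\ \log(\eta^{-1})\big\}.
\end{equation}
The longer paper \cite{GF} has the same bound for fixed sampling sets, and suggests that logarithmic losses are the price of structure. We determine this price. Theorem \ref{thm:main} replaces the four logarithmic factors in \eqref{eq:FG} by
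\[
\log n+\log s\,\log(\delta^{-1}\log s).
\]
Theorem \ref{thm:lower} shows that the resulting condition is necessary for suitable $\pi$ and $\Omega$. It applies to small $\delta$ and $\eta$ whenever $C_{\Omega,\pi}$ is an integer, $s$ and $m/C_{\Omega,\pi}$ are powers of two, and the latter divides $n$.

\emph{Notation.} We write $\|\cdot\|$ for the operator norm and $\|X\|_{L_2}=(\E\|X\|_F^2)^{1/2}$, where vectors count as matrices with one column. Entropy, relative entropy and mutual information are denoted by $H$, $D$ and $I$. Logarithms are natural, and $\lesssim$ hides universal constants.

\section{The restricted isometry property}\label{sec:rip}

\begin{theorem}\label{thm:main}
Let $\Phi$ be as in Definition \ref{def}, let $3\le s\le n$ and let $\delta,\eta\in(0,\frac12]$. If
\begin{equation}\label{eq:main}
m\ge c\,\delta^{-2}s\,C_{\Omega,\pi}\max\big\{\log n,\ \log s\,\log(\delta^{-1}\log s),\ \log(\eta^{-1})\big\},
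\end{equation}
then $\delta_s\le\delta$ with probability at least $1-\eta$. The constant $c$ depends only on $L$.
\end{theorem}

\begin{IEEEproof}
As in \cite{KMR,FG}, we view $\delta_s$ as the supremum of a chaos process indexed by part of a convex hull of matrices. There are two new steps. The first is the following inequality, proved in Section \ref{sec:chaos}, in which the scales of the chaining add up in $\ell_2$ rather than in $\ell_1$.

\begin{theorem}\label{thm:chaos}
Let $A_0,\dots,A_N$, $N\ge2$, be real matrices of equal size with $\|A_j\|\le1$. Let $\cP$ be a finite set of probability vectors on $\{0,\dots,N\}$, and put $A_p=\sum_jp_jA_j$. Let $g$ be a standard Gaussian vector, let $p=p(g)\in\cP$ be measurable, and put $A=A_p$. Denote by $\cR_\kappa(\eps)$ the infimum of $I(p;\hat A)$ over finitely valued random matrices $\hat A$ such that
\[
A-\hat A=X+X',\qquad \|X\|\le\eps\ \text{a.s.},\qquad\|X'\|_{L_2}\le\kappa\eps^2 .
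\]
Suppose that
\[
\E\|A\|_F^2\le r,\qquad \log N+\int_0^1\eps\,\cR_\kappa(\eps)\,d\eps\le\Lambda\le r,
\]
where either (i) $\kappa=0$, or (ii) $\kappa=\sqrt r$ and $\log|\cP|\le\sqrt{r\Lambda}$. Then
\[
\big|\E\|Ag\|_2^2-\E\|A\|_F^2\big|\lesssim\sqrt{r\Lambda}.
\]
\end{theorem}

The second step is a bound for $\cR_\kappa$ in which $\log n$ appears as a summand rather than a factor. Put
\[
M=\frac m{C_{\Omega,\pi}},\qquad r=\frac Ms,\qquad\Lambda=\log n+\log s\log r .
\]
With $a=\delta^{-2}\log s\ge4$, condition \eqref{eq:main} gives $r\ge\frac c2a\log a$. The function $(\log r)/r$ decreases for $r\ge3$. Hence, for large $c$,
\begin{equation}\label{eq:r}
\Lambda+\log(\eta^{-1})\lesssim\frac{\log c}{c}\,\delta^2r .
\end{equation}
In particular we may assume that $r/\Lambda$ exceeds any given universal constant.

For $j\le n$, let $\tilde A_j$ be the matrix with rows $C_{\Omega,\pi}^{-1/2}e_j^*\pi(\omega)$, $\omega\in\Omega$. Let $A_1,\dots,A_N$, with $N=4n$, list the matrices $u\tilde A_j$ with $u^4=1$. Put $A_0=0$ and $P_j=A_j^*A_j$. The definition of $C_{\Omega,\pi}$ and unitarity give
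\begin{equation}\label{eq:frame}
\|A_j\|\le1,\qquad\tr P_j=M\quad(j\ge1),\qquad\sum_jP_j=4M\,\Id .
\end{equation}
Take a $\frac14$-net in the unit sphere of each $s$-dimensional coordinate subspace. For a net point $x$, use the positive and negative parts of the real and imaginary parts of $\bar x/\sqrt{2s}$ as weights $p_1,\dots,p_N$, and give the remaining mass to $p_0$. This defines a set $\cP$ with
\[
\log|\cP|\lesssim s\log n,\qquad\sum_{j\ge1}p_j^2\le\frac1s,\qquad\|A_p\|_F^2=\frac r2,\qquad\|A_p\xi\|_2^2=\frac r2\|\Phi x\|_2^2 .
\]
The usual net argument for Hermitian forms gives
\begin{equation}\label{eq:net}
\delta_s\le\frac4rF(\xi\xi^*-\Id),\qquad\text{where }F(X)=\max_{p\in\cP}|\tr(A_pXA_p^*)| .
\end{equation}

We split each $p$ into layers. For a matrix $\rho\succeq0$ let $E(\rho)=\{j:\tr(\rho P_j)\ge1\}$.

\begin{lemma}\label{lem:layers}
For each $p\in\cP$ there are disjoint sets $E_0,E_1,\ldots\subset\{1,\dots,N\}$, of masses $w_i=p(E_i)$, such that $E_i\subset E(\rho_i)$ for some $\rho_i\succeq0$ with $\tr\rho_i\le2^iw_i$. Moreover, the sets $S_i=\{1,\dots,N\}\setminus(E_0\cup\dots\cup E_{i-1})$ satisfy
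\begin{equation}\label{eq:rest}
\sum_{j\in S_i}p_j\|A_jv\|_2\le3\cdot2^{-i/2}\qquad\text{for all unit vectors }v .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $\rho_i\succeq0$ to maximize the upper semicontinuous function $p(S_i\cap E(\rho))-2^{-i}\tr\rho$, and let $E_i=S_i\cap E(\rho_i)$. Comparison with $\rho=0$ gives the trace bound. Comparison with $\rho_i+t^{-2}vv^*$ gives
\[
p(\{j\in S_{i+1}:\|A_jv\|_2\ge t\})\le\min\{1,2^{-i}t^{-2}\}.
\]
The integral of the right side over $t>0$ is $2\cdot2^{-i/2}$, which proves \eqref{eq:rest} for $i+1$. The case $i=0$ is trivial.
\end{IEEEproof}

A \emph{sample from layer $i$} is an index drawn from $p$ and replaced by $0$ if it lies outside $E_i$. From now on $p$ is random, with an arbitrary law on $\cP$, and samples are independent given $p$.

\begin{lemma}\label{lem:info}
There are numbers $u_i\ge0$ with $\sum_iu_i\le4$ such that $k$ samples from layer $i$ satisfy
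\[
I(p;J_1,\dots,J_k)\lesssim u_i\big(2^i\log n+k(i+\log r)\big).
\]
\end{lemma}

\begin{IEEEproof}
We encode the samples with matrix multiplicative weights, a device from online learning \cite{TRW}. Fix an integer $T\ge1$. For nonzero indices $j_1,\dots,j_b$ put $W_0=0$ and
\[
\tau_t=\frac{\tr(e^{W_{t-1}}P_{j_t})}{\tr e^{W_{t-1}}},\qquad\lambda_t=\log\Big(1+\frac1{T\tau_t}\Big),\qquad W_t=W_{t-1}+\lambda_tP_{j_t}.
\]
By \eqref{eq:frame}, $Q_T(j_1,\dots,j_b)=\prod_t\frac{\tau_t}{4M}$ is a probability distribution for each length $b$. The Golden--Thompson inequality and $e^{\lambda P_j}\preceq\Id+(e^\lambda-1)P_j$ give $\tr e^{W_t}\le(1+1/T)\tr e^{W_{t-1}}$. So if all $j_t$ lie in $E(\rho)$ and $\tr\rho\le T$, then
\[
\sum_t\lambda_t\le\tr(\rho W_b)\le T\|W_b\|\le T\log n+b .
\]
Since $\tau_t\ge e^{-\lambda_t}/T$, every such sequence satisfies
\begin{equation}\label{eq:code}
Q_T(j_1,\dots,j_b)\ge n^{-T}(4eMT)^{-b}.
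\end{equation}

Define a law $Q$ on $\{0,\dots,N\}^k$ as follows. Choose $T\ge1$ with probability $2^{-T}$. Declare each position nonzero independently with probability $2^{-i-1}$, and fill the nonzero positions according to $Q_T$. Given $p$, apply \eqref{eq:code} with $T=\lfloor2^iw_i\rfloor+1\le2^{i+1}$. The relative entropy of the conditional law of the samples with respect to $Q$ is then at most
\[
T\log(2n)+k\Big(2^{-i}+\sum_{j\in E_i}p_j\log\big(4^{i+2}er\cdot sp_j\big)\Big).
\]
The mutual information is at most the expectation of this quantity. As $\log(sp_j)\le sp_j$, the claim holds with $u_i=2^{-i}+\E\big(w_i+s\sum_{j\in E_i}p_j^2\big)$.
\end{IEEEproof}

Samples from deep layers are more expensive. The next inequality will show that fewer of them are needed. Its proof refines the integration by parts argument for the noncommutative Khintchine inequality, see \cite{Tropp2}.

\begin{lemma}\label{lem:nck}
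Let $\Gamma=\sum_i\Gamma_i$ and $\Gamma_i=\sum_t\zeta_{i,t}T_{i,t}$, with fixed matrices $T_{i,t}$ and independent standard complex Gaussians $\zeta_{i,t}$. Suppose that $\|\E\Gamma_i\Gamma_i^*\|\le\alpha_i$ and $\|\E\Gamma_i^*\Gamma_i\|\le e^{-\lambda_i}\alpha_i$, where $\lambda_i\ge0$. Then, for integers $q\ge1$,
\[
\E\tr(\Gamma\Gamma^*)^q\le\Sigma^{q-1}\,\E\|\Gamma\|_F^2,\qquad\text{where }\Sigma=\sum_i\alpha_i\min\{q,1+q/\lambda_i\}.
\]
\end{lemma}

\begin{IEEEproof}
The positive map $\Psi_i(Y)=\sum_tT_{i,t}YT_{i,t}^*$ has norm at most $\alpha_i$ for the operator norm, and at most $e^{-\lambda_i}\alpha_i$ for the trace norm. By interpolation, its norm for the Schatten exponent $1/\theta$ is at most $e^{-\theta\lambda_i}\alpha_i$. For $1\le b<q$, Gaussian integration by parts and Hölder's inequality give
\[
\E\tr(\Gamma\Gamma^*)^{b+1}=\sum_i\sum_{k=0}^b\E\tr\big[\Psi_i((\Gamma^*\Gamma)^k)(\Gamma\Gamma^*)^{b-k}\big]\le\Big(\sum_i\alpha_i\sum_{k=0}^be^{-\lambda_ik/b}\Big)\E\tr(\Gamma\Gamma^*)^b .
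\]
The factor in parentheses is at most $\Sigma$.
\end{IEEEproof}

We now choose the sample sizes. There are two cases, which correspond to those of Theorem \ref{thm:chaos}:
\[
\begin{array}{lllll}
\text{(i)}& r\le s^2\log n:& q=\lceil\log M\rceil,& k_i=q\lceil2^i/(i+1)\rceil,&\kappa=0;\\[2pt]
\text{(ii)}& r>s^2\log n:& q=\lceil\log s\rceil,& k_i=q2^i,&\kappa=\sqrt r .
\end{array}
\]
In case (i) we have $M\le\max\{s,\log n\}^4$, so $q\log r\lesssim\Lambda$. In case (ii) we have $\log s\le\log r$ and $\log|\cP|\lesssim\sqrt{r\Lambda}$. Put $l_0=\lfloor\log_2s\rfloor$, and let $\iota_i$ be the mutual information between $p$ and $k_i$ samples from layer $i$. In both cases Lemma \ref{lem:info} yields
\begin{equation}\label{eq:iota}
\sum_{i\le l_0+1}2^{-i}\iota_i\lesssim\Lambda .
\end{equation}
Let $\bJ_l$ consist of $k_{i,l}=2^{l-i}k_i$ samples $J_{i,t}$ from each layer $i\le l$. As in Maurey's empirical method, we estimate $A_p$ by
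\[
\hat A(\bJ_l)=\sum_{i\le l}\frac1{k_{i,l}}\sum_tA_{J_{i,t}} .
\]

\begin{lemma}\label{lem:error}
Fix $p$ and $l\le l_0$, and let $X=\hat A(\bJ_l)-\E\hat A(\bJ_l)$. Then $\E\tr(XX^*)^q\le M(c_12^{-l})^q$ for a universal $c_1\ge9$.
\end{lemma}

\begin{IEEEproof}
By symmetrization and Jensen's inequality, it suffices to treat $\Gamma=\sum_{i,t}\zeta_{i,t}A_{J_{i,t}}/k_{i,l}$. Write $k=k_{i,l}$. Given the samples, the two variances of layer $i$ in Lemma \ref{lem:nck} are at most
\[
a_i=k^{-2}|\{t:J_{i,t}\ne0\}|\qquad\text{and}\qquad b_i=k^{-2}\Big\|\sum_tP_{J_{i,t}}\Big\|\le a_i .
\]
Also $\E_\zeta\|\Gamma\|_F^2=M\sum_ia_i$. We will take $\alpha_i\ge a_i$, so it suffices to show $\|\Sigma\|_{L_q}\lesssim2^{-l}$. The binomial moment bound gives $\|a_i\|_{L_q}\lesssim w_i/k+q/k^2$.

In case (ii) take $\alpha_i=a_i$ and $\lambda_i=0$. Since $k=2^lq$, we get $\|\Sigma\|_{L_q}\lesssim2^{-l}+(l+1)4^{-l}$.

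In case (i) put $W=\sum_{j\in E_i}p_jP_j$. Then $\tr W\le M$, and $\|W\|\le3\cdot2^{-i/2}$ by \eqref{eq:rest}. Independent Hermitian matrices satisfy $\E\tr\exp\sum_tY_t\le\tr\exp\sum_t\log\E e^{Y_t}$ \cite[Lemma 3.4]{Tropp1}. Hence
\[
\E e^{k^2b_i}-1\le\tr(e^{2kW}-\Id)\le2kMe^{2k\|W\|}.
\]
As $\log(kM)\lesssim q$, this gives $\|b_i\|_{L_q}\lesssim2^{-i/2}/k+q/k^2$. Take $e^{\lambda_i}=2^{(i+1)/4}$ and $\alpha_i=a_i+e^{\lambda_i}b_i$. Then $1+q/\lambda_i\lesssim q/(i+1)\le2^{-l}k$, and therefore
\[
\|\Sigma\|_{L_q}\lesssim2^{-l}\sum_{i\le l}\big(w_i+2^{-i/4}+(i+1)2^{i/4-l}\big)\lesssim2^{-l}.
\]
\end{IEEEproof}

To apply Theorem \ref{thm:chaos}, we identify complex matrices with real matrices of twice the size. This preserves operator norms and multiplies Frobenius norms by $\sqrt2$.

\begin{lemma}\label{lem:rd}
For every law of $p$ on $\cP$ we have $\int_0^1\eps\,\cR_\kappa(\eps)\,d\eps\lesssim\Lambda$.
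\end{lemma}

\begin{IEEEproof}
Put $\mathcal I_l=I(p;\bJ_l)$ and fix $l\le l_0$. We discard unnecessary information by sampling a second time. Draw $p'$ from the conditional law of $p$ given $\bJ_l$, and then draw $\bJ_l'$ from $p'$. The pairs $(p,\bJ_l)$, $(p',\bJ_l)$ and $(p',\bJ'_l)$ have the same law. Moreover, $\bJ_l$ and $\bJ'_l$ are independent given $p'$. By data processing,
\begin{equation}\label{eq:replica}
I(p;\bJ'_l)\le I(\bJ_l;\bJ'_l)=2\mathcal I_l-I(p';\bJ_l,\bJ'_l)\le2\mathcal I_l-\mathcal I_{l+1}+\iota_{l+1}.
\end{equation}
The last step holds because $\bJ_{l+1}$ consists of two copies of $\bJ_l$ and of $k_{l+1}$ samples from layer $l+1$.

Put $\eps_l=e\sqrt{c_12^{-l}}$. The difference $A_p-\hat A(\bJ'_l)$ is a sum of three terms, each distributed up to sign like $A_p-\hat A(\bJ_l)$. With $X$ as in Lemma \ref{lem:error},
\[
A_p-\hat A(\bJ_l)=-X+\sum_{j\in S_{l+1}}p_jA_j,
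\]
and the last sum has norm at most $\eps_l$ by \eqref{eq:rest}.

In case (i) we have $\PP(\|X\|>\eps_l)\le Me^{-2q}\le1/s$. Thus $\|A_p-\hat A(\bJ'_l)\|\le6\eps_l$ outside an event of probability at most $3/s$. On that event we use $A_p$ itself as the estimate. This adds at most $\log2+\frac3s\log|\cP|\lesssim\log n$ to the information.

In case (ii), let $X'$ be the part of the singular value decomposition of $X$ with singular values above $\eps_l$. Then
\[
\E\|X'\|_F^2\le\eps_l^2Me^{-2q}\le\eps_l^2r/s\le\eps_l^4r .
\]

In both cases $\cR_\kappa(6\eps_l)\le I(p;\bJ'_l)+O(\log n)$. Also, $\cR_\kappa$ is nonincreasing and at most $\log|\cP|$. Therefore
\[
\int_0^1\eps\,\cR_\kappa(\eps)\,d\eps\lesssim\log n+2^{-l_0}\log|\cP|+\sum_{l\le l_0}2^{-l}\big(2\mathcal I_l-\mathcal I_{l+1}+\iota_{l+1}\big).
\]
The terms containing $\mathcal I$ telescope to at most $2\mathcal I_0=2\iota_0$. Now apply \eqref{eq:iota}.
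\end{IEEEproof}

We can now finish the proof of Theorem \ref{thm:main}. Let $\zeta$ be a standard complex Gaussian vector. Apply Theorem \ref{thm:chaos}, with a constant multiple of $\Lambda$, to a maximizer and to a minimizer of $\|A_p\zeta\|_2$ over $\cP$. It shows that the expected range of $\|A_p\zeta\|_2^2$ is $O(\sqrt{r\Lambda})$. For fixed $p$ this variable has variance at most $r$, so $\E F(\zeta\zeta^*-\Id)\lesssim\sqrt{r\Lambda}$.

It follows that the $1$-Lipschitz function $\max_p\big|\|A_p\zeta\|_2-\sqrt{r/2}\big|$ has mean $O(\sqrt\Lambda)$. Gaussian concentration gives, for $t\ge1$,
\begin{equation}\label{eq:moments}
\|F(\zeta\zeta^*-\Id)\|_{L_t}\lesssim\sqrt{r(\Lambda+t)}+\Lambda+t .
\end{equation}

We pass to $\xi$ by the comparison method of \cite{KMR}. Primes denote independent copies, and $g$ is a real standard Gaussian vector. By decoupling, the off-diagonal part of $\xi\xi^*$ contributes at most $4\|F(\xi\xi'^*)\|_{L_t}$. Split $\xi$ and $\xi'$ into real and imaginary parts, symmetrize, and use the contraction principle for variables with dominated tails \cite[Lemma 4.6]{LT}. This gives the bound $O(L^2)\|F(gg'^T)\|_{L_t}$.

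The same principle compares $\mathrm{diag}(|\xi_j|^2-1)$ with $L^2\,\mathrm{diag}(g_jg_j')$. The matrix $\mathrm{diag}(g_jg'_j)$ is the average of $(Sg)(Sg')^T$ over diagonal sign matrices $S$, so the diagonal part obeys the same bound. Finally, $gg'^T/2$ is a conditional expectation of
\[
\zeta\zeta'^*=\frac14\sum_{u^4=1}u\big[(\zeta+u\zeta')(\zeta+u\zeta')^*-2\,\Id\big].
\]
Together with \eqref{eq:net} and \eqref{eq:moments}, this proves
\[
\|\delta_s\|_{L_t}\lesssim L^2\Big(\sqrt{\frac{\Lambda+t}r}+\frac{\Lambda+t}r\Big).
\]
Take $t=1+\log(\eta^{-1})$. By \eqref{eq:r}, we have $\|\delta_s\|_{L_t}\le\delta/e$ once $c$ is large enough. Markov's inequality completes the proof.
\end{IEEEproof}

\section{The chaos inequality}\label{sec:chaos}

This section proves Theorem \ref{thm:chaos}. We reveal information about $g$ in stages and follow the conditional expectations of $A$ and $g$. Chaining with mutual information appears in \cite{AAV}, and Zadik \cite{Zadik} used Gaussian channels to prove the majorizing measure theorem. A single entropy budget shared by all scales is also the main idea of \cite{BIK} for sampled flat transforms. For general matrices there is an additional interaction between distant scales, which we control in Lemma \ref{lem:tri}.

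We use the following published results. Here $\gamma$ is the standard Gaussian measure on a Euclidean space.

\begin{itemize}
\item[(F1)] If $I(X;W)<\infty$, then $W$ can be realized as a function of $X$ and a variable $U$ independent of $X$, with $H(W\mid U)\le3I(X;W)+3$. This is a weak form of the strong functional representation lemma \cite[Theorem 1]{LEG}.
\item[(F2)] If $\nu$ is centered, then the quadratic Wasserstein distance satisfies $W_2(\mu,\nu)^2\le2D(\mu\|\gamma)+2D(\nu\|\gamma)$ for every $\mu$ \cite[Theorem 1.1]{Fathi}.
\item[(F3)] Let $X$ be square integrable, and let $Y=\tau X+g'$ with $g'\sim\gamma$ independent of $X$. Then $\tau^2\|X-\E[X|Y]\|_{L_2}^2\le2I(X;Y)$. This follows from the I-MMSE formula \cite{GSV}, since the error decreases with $\tau$.
\end{itemize}

If $I(g;\F)\le h$ and $Q$ is an $\F$-measurable matrix with $\|Q\|\le b$, then
\begin{equation}\label{eq:DV}
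\|\E[g|\F]\|_{L_2}^2\le2h,\qquad\big|\E\big(\langle g,Qg\rangle-\tr Q\big)\big|\lesssim\|Q\|_{L_2}\sqrt h+bh .
\end{equation}
Both bounds follow from the Donsker--Varadhan inequality. For the second, use that a fixed $Q$ satisfies $\log\E e^{\lambda(\langle g,Qg\rangle-\tr Q)}\le2\lambda^2\|Q\|_F^2$ for $|\lambda|\le1/(4b)$.

\subsection{The filtration}

Let $R\ge4$ be a universal constant, fixed below. Put $\eps_l=R^{-l}$ and $\theta_l=4\eps_{l-1}\sqrt{r/\Lambda}$. In case (i) let
\[
d_l=\E\sum_{i:\ \sigma_i(A)>\theta_l/2}\sigma_i(A)/\theta_l ,
\]
where the $\sigma_i$ are singular values. In case (ii) let $d_l=0$. Summing a geometric series for each $\sigma_i(A)$ gives $\sum_l\eps_l^2d_l\lesssim(\Lambda/r)\E\|A\|_F^2\le\Lambda$. Define
\[
h'_l=\cR_\kappa(\eps_l)+d_l+2^l\log N+15,\qquad h_l=\eps_l^{-2}\sum_{k\ge1}2^{-|k-l|}\eps_k^2h'_k .
\]
Then
\begin{equation}\label{eq:budget}
h_l\ge h'_l,\qquad\frac{R^2}2\le\frac{h_{l+1}}{h_l}\le2R^2,\qquad\sum_{l\ge1}\eps_l^2h_l\lesssim\Lambda .
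\end{equation}
Let $K\ge1$ be the first index with $h_K\ge\log|\cP|$.

We construct $\sigma$-fields $\F_0\subset\F_1\subset\cdots$, each generated by a countable partition, with $\F_0$ trivial. They define the martingales
\[
B_l=\E[A|\F_l],\qquad g_l=\E[g|\F_l],\qquad z_l=\E[Ag|\F_l]-\sum_{k=1}^lB_{k-1}(g_k-g_{k-1}).
\]
Martingales are zero at negative indices, and $\Delta_l=B_l-B_{l-1}$. The field $\F_l$ is generated by $\F_{l-1}$ and the following observations, which are made independently given $g$ and $\F_{l-1}$.

\begin{itemize}
\item[(a)] A matrix $\hat A_l$, drawn conditionally on $p$, that is admissible for $\cR_\kappa(\eps_l)$ and has $I(p;\hat A_l)\le h_l$. For $l\ge K$ we take $\hat A_l=A$.
\item[(b)] In case (i) only: for each singular value $\sigma_i>\theta_l$ of $B_{l-1}$, with right singular vector $v_i$, the number $\sigma_i\langle v_i,g\rangle/\theta_l$ rounded toward zero to an integer. We write $V_l$ for the projection onto the span of these $v_i$.
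\item[(c)] $2^l$ independent indices with law $p$.
\item[(d)] For each of the two martingales $Z=z$ and $Z=B$, the observation $O_l$ defined next.
\end{itemize}

Let $Y_l$ be the sum of the increments $Z_k-Z_{k-1}$ over $0\le k\le l$ with $k\equiv l\pmod 2$. Thus $Z_l=Y_l+Y_{l-1}$. Put $t_l=A^TY_{l-1}$.

A \emph{query} draws a random partition $\cQ$ of $\cP$, with a law depending only on the atom of $\F_{l-1}$. Its outcome $O$ consists of $\cQ$ and the cell containing $p$. Its cost is $I(g;O\mid\F_{l-1})=H(O\mid\cQ,\F_{l-1})$. Let $f_l(h)$ be the maximum of $\|\E[t_l|\F_{l-1},O]\|_{L_2}^2$ over queries of cost at most $h$.

The cost and the objective are continuous affine functions of the laws of $\cQ$, which range over a countable product of simplices. Hence the maximum exists, and $f_l$ is concave and nondecreasing. We let $O_l$, with partition $\cQ_l$, attain $f_l(h_l)$.

By (F1), applied on each atom with the partition of $\cP$ that $U$ induces, every random variable $W$ satisfies
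\begin{equation}\label{eq:sim}
\|\E[t_l|\F_{l-1},W]\|_{L_2}^2\le f_l\big(3I(p;W\mid\F_{l-1})+3\big).
\end{equation}

We next bound $I_l=I(g;\F_l)$. Observations (a), (c) and (d) cost $O(h_l)$. In case (i) we have $\|A-B_{l-1}\|\le2\eps_{l-1}\le\theta_l/2$, so the singular values used in (b) satisfy $\sigma_i\le2\sigma_i(A)$. Hence
\[
\E\tr V_l\le\E\sum_i\sigma_i/\theta_l\le2d_l .
\]
Encode the $i$th integer in (b) with probabilities proportional to $\exp(-(k\theta_l/\sigma_i)^2)$, $k\in\Z$. By \eqref{eq:DV}, the conditional entropy of (b) is at most
\[
2\,\E\sum_i\sigma_i/\theta_l+\E\|V_lg\|_2^2\lesssim d_l+I_{l-1}.
\]
Thus $I_l\le c_2(h_l+I_{l-1})$, where $c_2$ does not depend on $R$. Fix $R$ with $R^2\ge4c_2$. Induction gives
\begin{equation}\label{eq:Il}
I_l\le2c_2h_l .
\end{equation}

\subsection{The interaction of distant scales}

\begin{lemma}\label{lem:tri}
For $Z=z$ and for $Z=B$ we have
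\[
\sum_{l\ge2}\sqrt{h_l}\,\|\Delta_l^TZ_{l-2}\|_{L_2}\lesssim\sqrt{\log N}\,\|Z_K\|_{L_2}.
\]
\end{lemma}

\begin{IEEEproof}
Both martingales are constant from time $K$ on. Put $e_l^2=f_l(h_l)-f_l(h_l/2)$. We have $\E[t_l|\F_k]=B_k^TY_{l-1}$ for $k\ge l$. So \eqref{eq:sim}, \eqref{eq:Il} and the concavity of $f_l$ give
\[
\|\Delta_{l+1}^TY_{l-1}\|_{L_2}^2+\|\Delta_{l+2}^TY_{l-1}\|_{L_2}^2\le f_l(3I_{l+2}+3)-f_l(h_l)\lesssim e_l^2 .
\]
Since $Z_{l-2}=Y_{l-2}+Y_{l-3}$, it suffices to bound $\sum_l\sqrt{h_l}\,e_l$.

\emph{Step 1: auxiliary Gaussian measures.} Put $\bar t_l=\E[t_l|\F_{l-1},O_l]$. On the Euclidean space containing $t_l$ we define random measures $\nu_l$, each equal to $\gamma$ conditioned on a convex set. Start with $\nu_{-1}=\nu_0=\gamma$.

Given $\F_{l-1}$ and $\cQ_l$, let $\Theta$ be the optimal transport map, for quadratic cost, from $\nu_{l-2}$ to the finitely supported conditional law of $\bar t_l$. It is the gradient of a convex function \cite{Brenier}, so its level sets are convex up to null sets. Let $\nu_l$ be $\nu_{l-2}$ conditioned on $\{\Theta=\bar t_l\}$. Then $\nu_l$ is determined by $\F_{l-1}$ and $O_l$, and
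\begin{equation}\label{eq:nu}
\E[\nu_l|\F_{l-1}]=\nu_{l-2},\qquad\E D(\nu_l\|\gamma)=\E D(\nu_{l-2}\|\gamma)+H(\bar t_l\mid\F_{l-1},\cQ_l).
\end{equation}
The last entropy is at most $h_l$. By \eqref{eq:budget}, this gives $\E D(\nu_{l-2}\|\gamma)\le h_l/20$. Let $b_l$ be the barycenter of $\nu_l$, and put $G_l=\E\langle t_l,b_l-b_{l-2}\rangle$.

\emph{Step 2: we have $\sqrt{h_l}\,e_l\lesssim G_l$.} Condition on $\F_{l-1}$ and $\cQ_l$. Let $\nu$ be the centered translate of $\nu_{l-2}$, so that $D(\nu\|\gamma)\le D(\nu_{l-2}\|\gamma)$. Let $\tilde G\ge0$ be the maximum of $\E\langle\bar t_l,y\rangle$ over couplings with $y\sim\nu$. By the optimality of $\Theta$, the average of $\tilde G$ is $G_l$.

Let $\mu$ be the law of $\tau\bar t_l+g'$, where $\tau>0$ and $g'\sim\gamma$ is independent. Expanding squares gives
\[
D(\mu\|\gamma)=\tfrac12\tau^2\E\|\bar t_l\|_F^2-I(\bar t_l;\tau\bar t_l+g'),\qquad W_2(\mu,\nu)^2\ge\tau^2\E\|\bar t_l\|_F^2-2\tau\tilde G .
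\]
So (F2) yields $I(\bar t_l;\tau\bar t_l+g')\le\tau\tilde G+D(\nu\|\gamma)$.

Now average over the conditioning, with $\tau=h_l/(20G_l)$. The variable $W=(\cQ_l,\tau\bar t_l+g')$ then satisfies $I(p;W\mid\F_{l-1})\le h_l/10$. Since $h_l\ge15$, \eqref{eq:sim} and (F3) give
\[
e_l^2\le\|\bar t_l\|_{L_2}^2-\|\E[t_l|\F_{l-1},W]\|_{L_2}^2=\|\bar t_l-\E[\bar t_l|\F_{l-1},W]\|_{L_2}^2\le\frac{h_l}{5\tau^2}=\frac{80G_l^2}{h_l}.
\]
If $G_l=0$, let $\tau\to\infty$ instead.

\emph{Step 3: we have $\sum_lG_l\lesssim\sqrt{\log N}\,\|Z_K\|_{L_2}$.} Define
\[
\psi_l(u)=\log\int e^{\langle u,y\rangle}d\nu_l(y),\qquad\varphi_l(u)=\tfrac12\|u\|_F^2+\langle u,b_l\rangle-\psi_l(u).
\]
A translate of $\gamma$ conditioned on a convex set has covariance at most $\Id$ \cite{BL}. Hence $0\preceq\nabla^2\varphi_l\preceq\Id$. Both $\varphi_l$ and its gradient vanish at $0$, so
\[
0\le\varphi_l(u)\le\tfrac12\|u\|_F^2,\qquad\|\nabla\varphi_l(u)\|_F\le\|u\|_F .
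\]
Note also that $\varphi_{-1}=\varphi_0=0$.

Let $J$ be one further index with law $p$, independent of all observations given $g$. For $\beta>0$ put $u_l=\beta A_J^TY_{l-1}$. By \eqref{eq:nu}, $\E[e^{\psi_l(u)-\psi_{l-2}(u)}|\F_{l-1}]=1$ for every fixed $u$. The Donsker--Varadhan inequality, applied given $\F_{l-1}$ and $J$, therefore yields
\[
\E\big(\psi_l(u_l)-\psi_{l-2}(u_l)\big)\le I(J;\F_l\mid\F_{l-1}).
\]
Since $\E\langle u_l,b_l-b_{l-2}\rangle=\beta G_l$, this says that
\begin{equation}\label{eq:gain}
\beta G_l\le I(J;\F_l\mid\F_{l-1})+\E\varphi_l(u_l)-\E\varphi_{l-2}(u_l).
\end{equation}

To make the right side telescope, put $m_j=A_j\nabla\varphi_l(\beta A_j^TY_{l-1})$. As $Y_{l+1}-Y_{l-1}=Z_{l+1}-Z_l$, convexity gives
\[
\E\varphi_l(u_l)-\E\varphi_l(u_{l+2})\le-\beta\,\E\Big\langle\sum_jp_jm_j,\ Z_{l+1}-Z_l\Big\rangle .
\]
The $m_j$ are determined by $\F_{l-1}$ and $O_l$, and $\|m_j\|_F\le\beta\|Y_{l-1}\|_F$. Let $\bar m$ be their average over the indices drawn in (c) at stage $l$. These indices are independent of $\F_{l-1}$ and $O_l$ given $g$, so
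\[
\Big\|\sum_jp_jm_j-\bar m\Big\|_{L_2}\le2^{-l/2}\beta\|Z_K\|_{L_2}.
\]
Moreover, $\bar m$ is $\F_l$-measurable, and hence orthogonal to $Z_{l+1}-Z_l$. Thus
\[
\E\varphi_l(u_l)-\E\varphi_l(u_{l+2})\le2^{-l/2}\beta^2\|Z_K\|_{L_2}^2 .
\]
Sum \eqref{eq:gain} over the even and over the odd $l$. The information terms add up to at most $H(J)\le\log(N+1)$. We obtain $\beta\sum_lG_l\lesssim\log N+\beta^2\|Z_K\|_{L_2}^2$. Optimizing over $\beta$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:chaos}}

\begin{IEEEproof}[Case (i)]
Here $\|\Delta_l\|\lesssim\eps_l$. Write $Z_l=Z_{l-2}+(Z_l-Z_{l-2})$. Lemma \ref{lem:tri}, the Cauchy--Schwarz inequality and \eqref{eq:budget} give
\begin{equation}\label{eq:full}
\sum_l\sqrt{h_l}\,\|\Delta_l^TZ_l\|_{L_2}\lesssim\sqrt\Lambda\,\|Z_K\|_{L_2}\qquad\text{for }Z=z\text{ and }Z=B .
\end{equation}
Summation by parts shows that $z_K=\sum_{l=1}^K\Delta_lg_l$. By \eqref{eq:DV}, \eqref{eq:Il} and \eqref{eq:full},
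\[
\|z_K\|_{L_2}^2=\sum_l\E\langle\Delta_l^Tz_l,g_l\rangle\lesssim\sqrt\Lambda\,\|z_K\|_{L_2}.
\]
Hence $\|z_K\|_{L_2}\lesssim\sqrt\Lambda$. Since $\Lambda\le r$, it remains to show that $w=Ag-z_K$ satisfies
\begin{equation}\label{eq:w}
\E\|w\|_2^2=\E\|A\|_F^2+O(\sqrt{r\Lambda}).
\end{equation}

Put $g^l=g-g_l$. The terms of $w=B_Kg^K+\sum_{l=1}^KB_{l-1}(g_l-g_{l-1})$ are orthogonal. The $l$th term of the sum has second moment $\E\|B_{l-1}g^{l-1}\|_2^2-\E\|B_{l-1}g^l\|_2^2$. Rearranging gives
\[
\E\|w\|_2^2=\|B_0\|_F^2+\sum_{l=1}^K\E\Big(\langle g^l,Q_lg^l\rangle+2\langle\Delta_lg^l,B_{l-1}V_lg^l\rangle\Big),
\]
where $Q_l=\Delta_l^T\Delta_l+2\Delta_l^TB_{l-1}(\Id-V_l)$. Since $\E[\Delta_l|\F_{l-1}]=0$, we have
\[
\|B_0\|_F^2+\sum_l\E\tr Q_l=\E\|A\|_F^2 .
\]
Also $\|Q_l\|\lesssim\eps_l\theta_l$ and $\E\langle g^l,Q_lg^l\rangle=\E\langle g,Q_lg\rangle-\E\langle g_l,Q_lg_l\rangle$. So \eqref{eq:DV} gives
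\[
\big|\E\langle g^l,Q_lg^l\rangle-\E\tr Q_l\big|\lesssim\sqrt{h_l}\,\big(\|\Delta_l^TB_l\|_{L_2}+\eps_l\|\Delta_l\|_{L_2}\big)+\eps_l\theta_lh_l .
\]

For the other term, let $U_l$ project onto the range of $B_{l-1}V_l$. Observation (b) determines each coordinate of $B_{l-1}V_lg$ in the left singular basis up to $\theta_l$. Together with \eqref{eq:DV}, this gives
\[
\|B_{l-1}V_lg^l\|_{L_2}^2\le2\theta_l^2d_l,\qquad\|U_l\Delta_lg^l\|_{L_2}^2\le\|U_l\Delta_lg\|_{L_2}^2\lesssim\eps_l^2h_l .
\]
Thus $|\E\langle\Delta_lg^l,B_{l-1}V_lg^l\rangle|\lesssim\eps_l\theta_lh_l$. By \eqref{eq:budget} and \eqref{eq:full}, all these errors sum to $O(\sqrt{r\Lambda})$. This proves \eqref{eq:w}.
\end{IEEEproof}

\begin{IEEEproof}[Case (ii)]
Put $Q_l=\Delta_l^T(B_l+B_{l-1})$, so that $\|Q_l\|\le4$. By telescoping and \eqref{eq:DV},
\[
\big|\E\|Ag\|_2^2-\E\|A\|_F^2\big|\lesssim\sum_{l=1}^K\big(\sqrt{h_l}\,\|Q_l\|_{L_2}+h_l\big).
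\]
The choice of $K$ gives $\sum_{l\le K}h_l\lesssim\Lambda+\log|\cP|\lesssim\sqrt{r\Lambda}$. By (a), $\Delta_l$ is the sum of a matrix of operator norm $O(\eps_l)$ and a matrix of $L_2$-norm $O(\eps_l^2\sqrt r)$. Since $B_l+B_{l-1}=2B_{l-2}+\Delta_l+2\Delta_{l-1}$ and $\|\Delta_l+2\Delta_{l-1}\|\le6$, we get
\[
\|Q_l\|_{L_2}\lesssim\|\Delta_l^TB_{l-2}\|_{L_2}+\eps_l\|\Delta_l+2\Delta_{l-1}\|_{L_2}+\eps_l^2\sqrt r .
\]
Lemma \ref{lem:tri}, the Cauchy--Schwarz inequality and \eqref{eq:budget} finish the proof.
\end{IEEEproof}

\section{The lower bound}\label{sec:lower}

We now give one family of examples in which all three terms of \eqref{eq:main} are needed, each with the full factor $\delta^{-2}sC_{\Omega,\pi}$.

Let $M=2^d$, $n=bM$ and $m=CM$, with positive integers $b$ and $C$. Put $V=\Z_2^d$, and let $\lambda$ be a primitive $C$th root of unity. The group $G=V\times\Z_C$ acts on $\C^n=\C^{V\times\{1,\dots,b\}}$ by
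\[
(\pi(v,k)y)(w,j)=\lambda^ky(w+v,j).
\]
We take $\Omega=G$. Then $\sum_\omega|(\pi(\omega)y)(w,j)|^2=C\|y(\cdot,j)\|_2^2$, so $C_{\Omega,\pi}=C$.

The second step of the next proof tests $\Phi$ on indicator functions of subspaces. This idea comes from the lower bounds for sampled Fourier and Walsh matrices in \cite{BLM,BLLMR}. The use of all subspaces of a given dimension is due to \cite{BLLMR}.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $\pi$ and $\Omega$ be as above, and let $\xi$ be a real standard Gaussian vector. Let $s$ be a power of two with $4\le s\le M$, and let $\delta,\eta\in(0,c_0]$. If $\delta_s\le\delta$ with probability at least $1-\eta$, then
\[
m\ge c_0\,\delta^{-2}s\,C_{\Omega,\pi}\max\big\{\log n,\ \log s\,\log(\delta^{-1}\log s),\ \log(\eta^{-1})\big\}.
\]
\end{theorem}

\begin{IEEEproof}
Put $r=M/s$, and write $\xi_j$ and $x_j$ for the blocks of $\xi$ and $x$. Then
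\[
\|\Phi x\|_2^2=\frac1M\Big\|\sum_{j\le b}\xi_j*x_j\Big\|_2^2 .
\]
Let $g$ be the unitary Walsh transform of $\xi_1$, which is again standard Gaussian. For a subspace $W\subset V$ with $r$ elements, let $x_W$ be $s^{-1/2}1_{W^\perp}$, placed in the first block. This is an $s$-sparse unit vector with Walsh transform $r^{-1/2}1_W$. Hence
\begin{equation}\label{eq:sub}
\|\Phi x_W\|_2^2=\frac1r\sum_{v\in W}g_v^2 .
\end{equation}

\emph{Step 1: one subspace.} By assumption, \eqref{eq:sub} exceeds $1+\delta$ with probability at most $\eta$. If the variances of these $r$ Gaussians are changed to $1+\delta$, the same event has probability $\PP(\chi_r^2>r)\gtrsim1$. The changed law has relative entropy at most $\delta^2r/4$. Data processing gives $\log(\eta^{-1})\lesssim\delta^2r+1$. For small $c_0$ it follows that
\[
\delta^2r\gtrsim\log(\eta^{-1})\qquad\text{and}\qquad\delta^2r\ge1 .
\]

Let $Z$ be the supremum of $|\|\Phi x\|_2-1|$ over $s$-sparse unit vectors. It is an $r^{-1/2}$-Lipschitz function of $\xi$, and $Z\le\delta_s\le2Z+Z^2$. Its median is at most $\delta$. Gaussian concentration therefore gives
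\begin{equation}\label{eq:mean}
\E\delta_s\lesssim\delta .
\end{equation}

\emph{Step 2: all subspaces.} We use Sudakov's minoration for independent random signs $\epsilon_v$ \cite{Tal}. It states that $k$ vectors $t$ with entries in $[-1,1]$ and mutual Euclidean distances at least $a$ satisfy
\[
\E\max_t\sum_v\epsilon_vt_v\gtrsim\min\{a\sqrt{\log k},\,a^2\}.
\]
There are at least $2^{\log_2r\,\log_2s}$ subspaces with $r$ elements, as one sees by counting graphs of linear maps. Two of them share at most $r/2$ elements, so their indicators have distance at least $\sqrt r$. By \eqref{eq:sub}, symmetrization and Jensen's inequality,
\[
\E\delta_s\gtrsim\frac1r\,\E\max_W\sum_{v\in W}\epsilon_v\gtrsim\min\Big\{1,\sqrt{\frac{\log s\log r}r}\Big\}.
\]
For small $c_0$, comparison with \eqref{eq:mean} gives $\delta^2r\gtrsim\log s\log r$. In particular $r\ge\delta^{-1}\log s$, and hence $\delta^2r\gtrsim\log s\,\log(\delta^{-1}\log s)$.

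\emph{Step 3: different blocks.} If $n<M^3$, then $\log n\lesssim\log s\log r$, and Step 2 already gives $\delta^2r\gtrsim\log n$. Otherwise $b/s\ge n^{1/3}$. Put
\[
x=\sqrt{2/s}\sum_{j\le s/2}e_{(0,j)},\qquad y=\sqrt{2/s}\sum_{j\le s/2}\xi_j .
\]
Divide the other blocks into $s/2$ classes of at least $b/s$ blocks each. In each class select the $j$ that maximizes $\langle y,\xi_j\rangle$, and let $x'$ be the normalized sum of the selected vectors $e_{(0,j)}$. Then $x$ and $x'$ are orthogonal unit vectors whose supports have $s$ elements in total. Given $y$, the competing inner products are independent Gaussians of variance $\|y\|_2^2$. Thus
\[
\E\delta_s\ge\E\langle\Phi x,\Phi x'\rangle\gtrsim\frac{\sqrt{s\log(b/s)}}M\,\E\|y\|_2\gtrsim\sqrt{\frac{\log n}r}.
\]
By \eqref{eq:mean}, $\delta^2r\gtrsim\log n$. Since $m=sCr$, the three steps prove the theorem.
\end{IEEEproof}

\begin{remark}
The restriction $m/C_{\Omega,\pi}\le n$ in these examples holds for every representation, by \eqref{eq:frame}. An assumption of irreducibility would not improve Theorem \ref{thm:main} either. Indeed, the matrices $\pi(\omega)$ above are distinct elements of the finite group of monomial matrices whose nonzero entries are $2C$th roots of unity, and this group acts irreducibly on $\C^n$.
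\end{remark}

We close with the left regular representation, for which $C_{\Omega,\pi}=1$ for every nonempty $\Omega$ \cite[Proposition 8]{FG}. Fix small $\delta$ and $\eta$, and let $n=|G|$ be large. If $s\le n^{1/\log\log n}$, then Theorem \ref{thm:main} gives the Gaussian rate \eqref{eq:gauss} for every finite group and every fixed sampling set. This includes partial random circulant matrices.

For larger sparsity the Gaussian rate can fail. If $C=1$ and $n=s^2$, the example above is the regular representation of an elementary abelian $2$-group, sampled on a subgroup. By Theorems \ref{thm:main} and \ref{thm:lower}, the subgroup size that is necessary and sufficient has order $s\log n\log\log n$.

Our lower bound concerns the restricted isometry property, in the worst case for given $n$, $m$ and $C_{\Omega,\pi}$. A particular pair $(\pi,\Omega)$, or a recovery guarantee that does not use this property, may need fewer measurements.

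\end{document}
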